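\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\CN{\mathcal{CN}}
\def\oC{\overline{C}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{The High-SNR Capacity of Layered Rayleigh Relay Networks with Local and Finite-Precision Channel Knowledge, to Within 4.2 Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a $K$-antenna source that reaches a $K$-antenna destination in $D$ hops, through layers of $K$ single-antenna relays, under i.i.d.\ fast Rayleigh fading. Kolte, \"Ozg\"ur and El Gamal showed that coarse quantization comes within $K\log D+K$ of the cutset bound, although only the destination knows the fading. If every node knows all the fading exactly, a gap independent of $D$ is achievable.

We ask how much is gained from knowledge that lies between these extremes. We give each relay its own incoming gains exactly, and we give every node an estimate of every gain, with a fixed positive error variance. We prove that for every $K\ge2$ and $D\geq2$, as the SNR tends to infinity, the gap between the cutset bound and the capacity lies between $K\log D-\log 18$ and $K\log D$ nats. At high SNR, all of this knowledge together is therefore worth less than $4.2$ bits, however wide or deep the network and however small the fixed error variance. The converse allows arbitrary relay operations and block lengths.
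\end{abstract}

\begin{IEEEkeywords}
Relay Networks, Gap to Capacity, Noise Accumulation, Channel State Information, Entropy Power Inequality
\end{IEEEkeywords}

\section{Introduction}

Consider a chain of relays joined by fast-fading links. If each relay knows the gain of its incoming link, it can decode the message and send it afresh. The noise of one hop never reaches the next, and the cutset bound is achieved at every depth. In a line, local channel knowledge is all that is needed to stop noise from accumulating.

Now replace each relay by a layer of $K\ge2$ relays. At rates near the cutset bound no single relay can decode. Quantize-map-and-forward \cite{ADT11} and noisy network coding \cite{LKEC11} avoid decoding, and quantization at the noise level gives a gap to the cutset bound that is linear in the number $D$ of hops. Kolte, \"Ozg\"ur and El Gamal \cite{KO13,KOE15} reduced the gap to $K\log D+K$ by quantizing more coarsely in deeper networks. Quantization levels that vary from layer to layer were studied in \cite{HMH15}. The relays in \cite{KOE15} use no channel knowledge at all. At the other extreme, Niesen, Nazer and Whiting \cite{NNW13} let every node know every gain exactly. Their relays decode functions of the messages, and their gap of $7K^3+5K\log_2K$ bits does not depend on $D$.

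A relay would normally know more than in \cite{KOE15} and less than in \cite{NNW13}. It can measure its incoming gains, and it can learn the other gains with limited accuracy. How much of the $K\log D$ does such knowledge recover? The line network suggests that it might recover all of it.

The main result of this paper is that, for $K\ge2$ and at high SNR, it recovers at most $\log18$ nats. This is a bound on the total for the network, and it depends on neither $K$ nor $D$. It holds even if each relay knows its incoming gains perfectly and all nodes are given, in advance, estimates of all gains with an arbitrarily small fixed error variance. As a consequence, the high-SNR capacity is determined to within an absolute constant, and relays that ignore the fading and quantize coarsely are optimal to within this constant.

The result requires a converse far below the cutset bound. Wu and \"Ozg\"ur \cite{WO18} showed that the cutset bound is loose for a Gaussian primitive relay channel. Together with an argument of Courtade and \"Ozg\"ur \cite{CO15}, this yields networks whose gap is linear in the number of nodes. Wydaeghe \cite{W27} recently showed that no computable estimate of capacity has sublinear worst-case error. These results concern specially constructed networks with fixed, known gains. They do not give the cost of depth in the fading network of \cite{KOE15}.

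Our converse bounds the information that a layer can forward in terms of the noise that it forwards. Its starting point is Courtade's strong entropy power inequality \cite{C18}, which gives such a trade-off when the received signal has no fine structure. The difficulty is that the $K$ relays together know the whole channel matrix, so that their joint observation does reveal the fine structure of the codebook. We show that this structure is hidden from any $K-1$ of them, even if they are told what the last one transmits. For this we adapt two classical second-moment arguments, C\'ordoba's for Kakeya sets \cite{C77} and Kaufman's for projections \cite{K68}. The latter is close in spirit to the aligned image sets of Davoodi and Jafar \cite{DJ16}, who treat finite-precision transmitter knowledge at the level of degrees of freedom. We then account for the last relay by the copy construction of Zhang and Yeung \cite{ZY98}.

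Section~\ref{sec:model} gives the model and Section~\ref{sec:main} states the main result. Section~\ref{sec:ach} proves achievability. Section~\ref{sec:gap} states the trade-off for one layer, and Section~\ref{sec:proof} derives the converse from it. The trade-off is proved in Section~\ref{sec:layer}, with two lemmas deferred to the appendices.

\section{Model and Preliminaries}\label{sec:model}

\subsection{Fast-fading Layered Network with Side Information}\label{subsec:model}

Layer $0$ is a source with $K$ antennas, layers $1,\dots,D-1$ each contain $K$ single-antenna relays, and layer $D$ is a destination with $K$ antennas. At time $t\in\{1,\dots,n\}$, layer $i$ receives
$$Y^{(i)}[t]=H^{(i)}[t]X^{(i-1)}[t]+Z^{(i)}[t],\qquad H^{(i)}[t]=\hat H^{(i)}[t]+E^{(i)}[t].$$
The entries of $Z^{(i)}$, $\hat H^{(i)}$ and $E^{(i)}$ are $\CN(0,1)$, $\CN(0,1-\rho)$ and $\CN(0,\rho)$ respectively, where $0<\rho\le1$ is fixed. They are all independent of each other and of the message. The gains are thus i.i.d.\ Rayleigh, as in \cite{KOE15}. A symbol without a time index denotes the whole block. The nodes have the following knowledge.
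\begin{itemize}
\item[-] Every node knows $\hat H^{(1)},\dots,\hat H^{(D)}$ before transmission begins.
\item[-] Relay $k$ of layer $i$ observes the $k$th row of $H^{(i)}[t]$ along with its received symbol.
\item[-] The destination knows all the gains.
\end{itemize}
The case $\rho=1$ is that of coherent relays with no transmitter knowledge. Each relay transmits a function of the estimates and of its past observations. The expected energy of each antenna over the block is at most $nP$. The capacity $C$ is the supremum of the rates achievable with vanishing average error probability.

Logarithms are natural, and $\ell\triangleq\log P$. We write $o(1)$ for a quantity that tends to zero as $P\to\infty$ with $K$, $D$ and $\rho$ fixed. The convergence is always uniform over codes and over block lengths $n\ge\ell$.

\subsection{Background}

As in \cite{KOE15}, let
$$f_Q(a,b)\triangleq\EE\log\det\Big(I+\frac{P}{1+Q}H_{a,b}H_{a,b}^\dagger\Big),\qquad \oC\triangleq f_0(K,K),$$
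where $H_{a,b}$ is $a\times b$ with i.i.d.\ $\CN(0,1)$ entries. Without transmitter knowledge, $\oC$ is the cutset bound \cite[Lemma 2]{KOE15}. Lemma~\ref{lem:gauss} below shows that the estimates raise this bound by at most $o(1)$. Claim 1 of \cite{KOE15} states that $f_Q(a,b)\ge\frac bK f_Q(a,K)$ for $a,b\le K$. By the symmetry of $f_Q$, this gives the first of the inequalities
\begin{equation}\label{eq:f}
f_Q(a,b)\ge\frac{ab}{K^2}f_Q(K,K),\qquad f_Q(K,K)\ge\oC-K\log(1+Q).
\end{equation}
The second is immediate from the definition.

\begin{lemma}\label{lem:gauss}
Let $V[t]=H[t]X[t]+N[t]$, where $H$ is the fading of one hop and $X$ may depend on $H$, with $\EE\|X\|^2\le nKP$. Let $N$ be independent of $(X,H)$, with independent centered Gaussian entries of variance at most $2\ell$. Then
$$h(V|H)\le n\big(K\log\pi e+\oC+o(1)\big).$$
\end{lemma}
\begin{proof}
Let $\Sigma=2\ell I+PH[t]H[t]^\dagger$, so that $H[t]^\dagger\Sigma^{-1}H[t]\preceq I/P$. Comparison with the density $\CN(0,\Sigma)$ gives
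$$h(V[t]\,|\,H[t])\le\EE\log\det(\pi\Sigma)+\EE\|X[t]\|^2/P+2\ell\,\EE\operatorname{tr}\Sigma^{-1}.$$
By dominated convergence the last term is $o(1)$, and both $\EE\log\det\Sigma$ and $\oC$ equal $K\ell+\EE\log\det(H[t]H[t]^\dagger)+o(1)$. Now sum over $t$.
\end{proof}

We will also use the following result.

\begin{lemma}[Courtade {\cite[Theorem 2]{C18}}]\label{lem:epi}
Let $Y=S+Z\in\mathbb C^d$, where $Z\sim\CN(0,\sigma^2I)$ is independent of $(S,\Theta)$. Let $S-Y-G$ be a Markov chain given $\Theta$. Then
$$e^{(h(Y|\Theta)-I(S;G|\Theta))/d}\ge e^{(h(S|\Theta)-I(Y;G|\Theta))/d}+\pi e\sigma^2.$$
\end{lemma}
When the terms are finite, as they will be below, this rearranges to
\begin{equation}\label{eq:epi}
I(S;Y|G,\Theta)\ge-d\log\big(1-e^{-u/d}\big),\qquad u=I(Y;G|S,\Theta)+h(Y|\Theta)-h(S|\Theta).
\end{equation}
The bound remains valid if $u$ is replaced by a larger number.

\section{Main Result}\label{sec:main}

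\begin{theorem}\label{thm:main}
Fix $K\ge2$, $D\ge2$ and $0<\rho\le1$. As $P\to\infty$, the capacity of the network in Section~\ref{subsec:model} satisfies
\begin{equation}\label{eq:main}
\oC-K\log D\;\le\; C\;\le\;\oC-K\log D+\log\min\{D,18\}+o(1).
\end{equation}
The lower bound holds for every $P$, and is achieved without channel knowledge at the source or the relays.
\end{theorem}

The main contribution is the upper bound. The lower bound is a refinement of \cite[Theorem 2]{KOE15}. Since it uses no side information outside the destination, we obtain the following.

\begin{corollary}
Let $C_0$ be the capacity when only the destination has channel knowledge. For all $K\ge2$, $D\ge2$ and $0<\rho\le1$,
$$\limsup_{P\to\infty}\,(C-C_0)\le\log18\text{ nats}<4.2\text{ bits}.$$
\end{corollary}

Neither $K\ge2$ nor $\rho>0$ can be dropped from Theorem~\ref{thm:main}. For $K=1$, decode-and-forward achieves $\oC$. For $\rho=0$, the scheme of \cite{NNW13} has a gap that is bounded in $D$. Thus in a deep network the high-SNR gap is discontinuous at $\rho=0$, and no scheme that works with estimates of fixed accuracy can match the guarantee of \cite{NNW13}.

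The upper bound also applies to the sum capacity with $K$ separate single-antenna sources, since letting the sources cooperate can only help.

\section{Layer-Dependent Quantization}\label{sec:ach}

We first prove the lower bound in \eqref{eq:main}, because the choice of parameters will reappear in the converse. We use noisy network coding \cite{LKEC11} with i.i.d.\ $\CN(0,P)$ inputs, as in \cite[Section VII]{KOE15}. Following the idea of \cite{HMH15}, the quantization depends on the layer: layer $i$ uses Gaussian quantization noise of variance $Q_i=D-i$.

Suppose a cut has $M_i$ nodes of layer $i$ on the source side, and put $M_0=K$ and $M_D=0$. Every rate below the minimum over cuts of
\begin{equation}\label{eq:cut}
\sum_{i=1}^Df_{Q_i}(K-M_i,M_{i-1})-\sum_{i=1}^{D-1}M_i\log\Big(1+\frac1{Q_i}\Big)
\end{equation}
is achievable. We may assume $\oC\ge K\log D$, so that $F_i\triangleq\oC-K\log(D-i+1)\ge0$. Put $m_i=M_i/K$. By \eqref{eq:f}, the first sum in \eqref{eq:cut} is at least
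$$\sum_{i=1}^D(1-m_i)m_{i-1}F_i\ge\sum_{i=1}^D(m_{i-1}-m_i)F_i=F_1+\sum_{i=1}^{D-1}m_i(F_{i+1}-F_i).$$
Since $F_{i+1}-F_i=K\log(1+1/Q_i)$, the last sum cancels the second sum in \eqref{eq:cut}. Every cut therefore has value at least $F_1=\oC-K\log D$.\hfill\IEEEQED

\section{Gap to Capacity with Arbitrary Relays}\label{sec:gap}

For noisy network coding, \cite{KOE15} identifies a trade-off between the signal lost in quantization and the rate spent on describing noise. In this section we state a version of this trade-off that holds for arbitrary relays.

A \emph{layer} consists of side information $T$, an input block $X$ with $\EE\|X\|^2\le nKP$, and an output $Y=HX+Z$ with $H=\hat H+E$ distributed as in one hop. Here $T$ determines $\hat H$, and $(E,Z)$ is independent of $(T,X)$. Relay $k$ holds $L_k=(Y_k,H_k)$, where $H_k$ is the $k$th row of $H$. It generates a message $W_k$ from $(T,L_k)$. A random vector $G$, which represents what finally reaches the destination, is generated from $T$ and $W=(W_1,\dots,W_K)$. Each of these steps uses fresh independent randomness.

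\emph{All entropies, mutual informations and independence statements concerning a layer are conditional on $T$, which we omit from the notation.} We assume that $h(G)$ and $h(G|W)$ are finite and that, for a fixed constant $c_0$,
\begin{align}
I(X;G|H)&\ge n(K\ell-c_0),\label{eq:A1}\\
I(L_k;W_k)&\le n(\ell+c_0\log\ell)\quad\text{for all }k,\label{eq:A2}\\
I(W;G|Y,H)&\le c_0n/\ell.\label{eq:A3}
\end{align}
In words, the layer operates near the cutset bound, each relay forwards one degree of freedom, and the randomization of the messages has little effect on $G$. From now on $P$ is large, and $c$ denotes constants that depend only on $K$, $\rho$ and $c_0$.

For $\lambda>0$, let $\psi(\lambda)\triangleq(1+\lambda)\log(1+\lambda)-\lambda\log\lambda$.

\begin{theorem}\label{thm:layer}
Fix $K\ge2$, $0<\rho\le1$, $c_0$ and $\lambda>0$. As $P\to\infty$, every layer with $n\ge\ell$ that satisfies \eqref{eq:A1}--\eqref{eq:A3} obeys
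\begin{equation}\label{eq:layer}
\frac1n\Big(I(X;G|H)-\lambda I(Y;G|X,H)\Big)\le\oC-K\psi(\lambda)+\min\{\psi(\lambda),\log18\}+o(1).
\end{equation}
\end{theorem}

The term $I(Y;G|X,H)$ is the information that reaches the destination about the noise of this layer. If $X$ is i.i.d.\ $\CN(0,P)$ and $G$ is $Y$ plus Gaussian quantization noise of variance $\lambda$, the left side of \eqref{eq:layer} equals $\oC-K\psi(\lambda)+o(1)$. So no processing at the relays improves on Gaussian quantization by more than $\log18+o(1)$.

It is essential that the relays act separately. A single node holding $(Y,H)$ could decode $X$, forward no noise, and bring the left side close to $\oC$.

\section{Proof of Main Result}\label{sec:proof}

We now deduce the upper bound in \eqref{eq:main} from Theorem~\ref{thm:layer}. Take a reliable sequence of codes of rate $R>C-1$. Let
$$T_i=(\hat H^{(1)},\dots,\hat H^{(D)},H^{(i+1)},\dots,H^{(D)}),\qquad R_i=\frac1nI(X^{(i)};Y^{(D)}|T_i),\quad 0\le i\le D-1.$$
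Fano's inequality gives $R\le R_0+\epsilon_n$ with $\epsilon_n\to0$. Lemma~\ref{lem:gauss} gives $R_{D-1}\le\oC+o(1)$.

Fix $1\le i\le D-1$ and put $T=T_i$, $X=X^{(i-1)}$, $H=H^{(i)}$, $Y=Y^{(i)}$ and $G=Y^{(D)}$. Given $T$, we have the Markov chain $(X,H,Y)-X^{(i)}-G$. Hence
\begin{equation}\label{eq:incr}
I(X;G|H)=nR_{i-1},\qquad I(Y;G|X,H)\le n(R_i-R_{i-1}).
\end{equation}
In particular $R_i$ is nondecreasing in $i$. Since $C\ge\oC-K\log D$, condition \eqref{eq:A1} holds for large $n$, with $c_0$ depending only on $K$ and $D$.

To define the messages, we move a little of the noise of the next hop to its input. Write $H^+=H^{(i+1)}$ and let
$$W_k[t]=X^{(i)}_k[t]+\xi_k[t]/\|H^+[t]\|,$$
where the $\xi_k[t]$ are i.i.d.\ $\CN(0,1/\ell)$. We can realize $Y^{(i+1)}[t]$ as $H^+[t]W[t]$ plus fresh Gaussian noise of covariance
$$I-\frac{H^+[t]H^+[t]^\dagger}{\ell\|H^+[t]\|^2}\succeq(1-1/\ell)I.$$
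Then $W_k$ is generated from $(T,L_k)$ and $G$ from $(T,W)$. Lemma~\ref{lem:gauss} bounds $h(G)$ from above, and the noise of the last hop bounds $h(G|W)$ from below. Moreover,
\begin{align*}
I(L_k;W_k)&\le\sum_t\EE\log\Big(1+\ell\|H^+[t]\|^2\,\EE\big[|X_k^{(i)}[t]|^2\,\big|\,T\big]\Big)\le n\log(1+\ell K^2)+n\log(1+P),\\
I(W;G|Y,H)&\le I(W;Y^{(i+1)}|Y,H)\le-nK\log(1-1/\ell).
\end{align*}
So \eqref{eq:A2} and \eqref{eq:A3} hold as well.

We apply Theorem~\ref{thm:layer} with $\lambda=D-i$, the quantization level of Section~\ref{sec:ach}. By \eqref{eq:incr},
$$(D-i+1)R_{i-1}-(D-i)R_i\le\oC-K\psi(D-i)+\min\{\psi(D-i),\log18\}+o(1).$$
Now sum over $1\le i\le D-1$. The left side telescopes, and $\sum_{j=1}^{D-1}\psi(j)=D\log D$. Therefore
$$DR_0-R_{D-1}\le(D-1)\oC-KD\log D+D\log\min\{D,18\}+o(1).$$
Use $R_{D-1}\le\oC+o(1)$, divide by $D$, and let $n\to\infty$ and then $R\uparrow C$. This proves Theorem~\ref{thm:main}.\hfill\IEEEQED

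\section{A Single Layer}\label{sec:layer}

In this section we prove Theorem~\ref{thm:layer}. We may assume that $\varepsilon\triangleq I(Y;G|X,H)/n$ is finite. Split the noise as $Z=Z'+Z''$, with independent parts of variances $1/\ell$ and $\sigma^2=1-1/\ell$, and put $S=HX+Z'$. A set of relays used as a subscript selects the corresponding rows, and the subscript $-k$ selects all rows but the $k$th.

\subsection{Two lemmas}

The first lemma says that a relay's message reveals little about $X$ to someone who does not know that relay's channel.

\begin{lemma}\label{lem:kakeya}
For every $k$, $I(X;W_k)\le cn\log\ell$. Consequently $I(X;W)\le cn\log\ell$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:kakeya}.
\end{proof}

The second says that fewer than $K$ relays see a smooth signal, in the sense that additional noise hardly increases its entropy. Side information $\Pi$ that reveals little about $X$ can change this only through its dependence on their own fading and noise.

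\begin{lemma}\label{lem:smooth}
Let $A$ be a nonempty proper subset of $\{1,\dots,K\}$, and let $F$ be either $S_A$ or $Y_A$. Let $\Pi$ be any random variable with $I(X;\Pi)\le cn\log\ell$ and $I(F,H_A;\Pi|X)\le cn$. Let $N$ be independent of $(T,X,H_A,F,\Pi)$, with i.i.d.\ $\CN(0,v')$ entries, $v'\le\ell$. Then
$$h(F+N|H_A,\Pi)-h(F|H_A,\Pi)\le I(F,H_A;\Pi|X)+n\,o(1).$$
\end{lemma}
\begin{proof}
See Appendix~\ref{app:smooth}.
\end{proof}

Since $h(F|F+N,H_A)\le h(N)$ and $h(F|F+N,H_A,\Pi)=h(F|H_A,\Pi)+h(N)-h(F+N|H_A,\Pi)$, the lemma also gives
\begin{equation}\label{eq:smooth2}
I(F;\Pi|F+N,H_A)\le I(F,H_A;\Pi|X)+n\,o(1).
\end{equation}

\subsection{Setting one relay aside}

Number the relays so that $I(Y_k;G|S,H,Y_{-k})$ is smallest for $k=1$. Put $U=W_1$, $B=\{2,\dots,K\}$ and $B'=\{3,\dots,K\}$. When $K=2$, all terms that involve $B'$ or the factor $K-2$ are omitted. Define
$$n\alpha=I(Y_1;G|S_1,H_1,W_B),\quad n\gamma=I(Y_2;G|S_2,Y_{B'},H_B,U),\quad n\gamma'=I(Y_{B'};G|S_B,H_B,U).$$
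By conditional independence, these are unchanged if the conditioning is enlarged to $(S,H,Y_{-1},W_B)$, $(S,H,Y_{-2},U)$ and $(S,H,Y_1,U)$ respectively. The chain rule and \eqref{eq:A3} then give
\begin{equation}\label{eq:sum}
n(\gamma+\gamma')\le I(Y,W;G|S,H)\le n(\varepsilon+o(1)),
\end{equation}
where we used $I(Y;G|S,H)\le I(Y;G|X,H)$. In the same way,
\begin{equation}\label{eq:alpha}
n\alpha\le I(Y_1;G|S,H,Y_{-1})+n\,o(1)\le I(Y_2;G|S,H,Y_{-2})+n\,o(1)\le n(\gamma+o(1)).
\end{equation}
The last step holds because $U$ is independent of $Y_2$ given $(S,H,Y_{-2})$.

Given $X$, the observations and messages of different relays are independent. So Lemmas~\ref{lem:kakeya} and \ref{lem:smooth}, with $N=Z''_A$, give
\begin{equation}\label{eq:beta}
h(Y_1|H_1,W_B)-h(S_1|H_1,W_B)\le n\,o(1),\qquad h(Y_B|H_B,U)-h(S_B|H_B,U)\le n\,o(1).
\end{equation}
Choose $\omega=o(1)$ that is at least $K/\ell$ and bounds the $o(1)$ terms in \eqref{eq:sum}--\eqref{eq:beta}. Put
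$$x=\gamma+2\omega,\qquad y=\gamma'+2\omega,\qquad\text{so that}\quad x+y\le\varepsilon+o(1).$$

\subsection{The other $K-1$ relays}

Let $V_B=Y_B+N_B$, where $N_B$ is fresh Gaussian noise of variance $\sigma^2\ell$. Write $J_B=(V_B,H_B)$ for this coarse view of the relays in $B$. By the chain rule,
$$I(S_B;Y_B|G,J_B,U)\ge I(S_{B'};Y_{B'}|G,J_B,U,S_2)+I(S_2;Y_2|G,J_B,U,Y_{B'}).$$
We apply \eqref{eq:epi} to each term on the right, with $(G,V_B)$ in the role of $G$. For the first term we take $\Theta=(H_B,U,S_2)$, and for the second $\Theta=(H_B,U,Y_{B'})$.

The two entropy differences in \eqref{eq:epi} are nonnegative, and their sum is $h(Y_B|H_B,U)-h(S_B|H_B,U)\le n\omega$. The two mutual informations exceed $n\gamma'$ and $n\gamma$ by at most $I(Y_B;V_B|S_B)\le n\omega$. So $u\le ny$ for the first term and $u\le nx$ for the second. Also $I(S_B;Y_B|J_B,U)\le h(N_B)-h(Y_B|S_B,V_B)=n(K-1)\log(1+\ell)$. Hence
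\begin{equation}\label{eq:bob}
I(S_B;G|J_B,U)=I(S_B;Y_B|J_B,U)-I(S_B;Y_B|G,J_B,U)\le n\big((K-1)\log(1+\ell)+b\big),
\end{equation}
where
$$b\triangleq\log(1-e^{-x})+(K-2)\log\big(1-e^{-y/(K-2)}\big).$$

Revealing the observation of relay $1$ now gives a first bound:
\begin{align}
I(X;G|H)&\le I(S;Y_1,V_B|H)+I(S;G|Y_1,U,V_B,H)\nonumber\\
&\stackrel{(a)}{\le}I(S;Y_1,V_B|H)+I(S_B;G|J_B,U)\nonumber\\
&\stackrel{(b)}{\le}n\big(\oC+b+o(1)\big).\label{eq:first}
\end{align}
Here $(a)$ holds because $h(G|S,Y_1,U,V_B,H)=h(G|S_B,J_B,U)$, and $(b)$ follows from Lemma~\ref{lem:gauss} and \eqref{eq:bob}.

\subsection{Accounting for the last relay}

The bound \eqref{eq:first} charges only $K-1$ relays. We now show that
\begin{equation}\label{eq:second}
I(X;G|H)\le n\big(\oC+b+\log(4(e^x-1))+o(1)\big).
\end{equation}
This follows from \eqref{eq:first} if $4(e^x-1)\ge1$. Otherwise define $Q$ by $1+Q=1/(e^x-1)$, so that $3\le Q\le\ell$. Let $V_1=Y_1+N_1$, where $N_1$ is fresh Gaussian noise of variance $\sigma^2Q$. Put
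$$J_1=(V_1,H_1),\qquad V=(V_1,V_B),\qquad n\delta=I(U;W_B,G|J_1).$$

\emph{Step 1: $\delta\le\log2+o(1)$.} We have
$$n\delta\le I(Y_1;W_B|J_1)+I(Y_1;G|J_1,W_B)+I(U;G|L_1,W_B).$$
The first term is $n\,o(1)$ by \eqref{eq:smooth2}. The third equals $I(U;G|Y,H,W_B)$, which is $n\,o(1)$ by \eqref{eq:A3}.

For the second term, let $\Theta=(H_1,W_B)$ and $n\tilde\alpha=I(Y_1;G,V_1|S_1,\Theta)$. Then $\tilde\alpha\le\alpha+\log(1+1/Q)$. By \eqref{eq:epi} and \eqref{eq:beta},
$$h(Y_1|G,V_1,\Theta)=n\log(\pi e\sigma^2)-n\tilde\alpha+I(S_1;Y_1|G,V_1,\Theta)\ge n\log\frac{\pi e\sigma^2}{e^{\tilde\alpha+\omega}-1}.$$
On the other hand, $h(Y_1|V_1,\Theta)\le n\log(\pi e\sigma^2Q)$. Since $\alpha+\omega\le x$ by \eqref{eq:alpha}, the second term is at most $n\log((1+Q)e^x-Q)=n\log2$.

\emph{Step 2: a copy of $U$.} Draw $M$ from the conditional law of $U$ given $(J_1,W_B,G)$, using fresh randomness. Then $(M,J_1,W_B,G)$ has the same law as $(U,J_1,W_B,G)$. We will use $M$ as a substitute for $J_1$ that reveals little about $X$. Define
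$$\kappa_1=I(M;W_B|J_1,U),\qquad\kappa_2=I(M;G|J_1,U,W_B).$$
Then
\begin{equation}\label{eq:kappa}
\kappa_1+\kappa_2\le I(M;U,W_B,G|J_1)=I(M;W_B,G|J_1)=n\delta.
\end{equation}

We check that Lemma~\ref{lem:smooth} applies to $F=Y_B$ and $\Pi=(U,M)$. Given $X$, the pair $(L_B,W_B)$ is independent of $(J_1,U)$. Therefore
\begin{equation}\label{eq:tilt}
I(L_B,W_B;U,M|X)\le I(L_B,W_B;M|X,J_1,U)\le I(X,L_B,W_B;M|J_1,U)=\kappa_1,
\end{equation}
which is at most $cn$ by Step 1. Next,
$$I(X;U,M)\le I(X;W)+I(X;M|W,G),$$
and the construction of $M$ gives
$$I(X;M|W,G)\le I(J_1;M|W_B,G)=I(J_1;U|W_B,G)\le I(L_1;U|W_B,G).$$
The last quantity equals $I(U;L_1,W_B,G)-I(U;W_B,G)$. By \eqref{eq:A2} and \eqref{eq:A3},
\begin{align*}
I(U;L_1,W_B,G)&=I(U;L_1)+I(U;G|L_1,W_B)\le n(\ell+c\log\ell),\\
I(W_B;G)&\le I(W_B;L_B)+I(W_B;G|Y,H)\le n((K-1)\ell+c\log\ell).
\end{align*}
By \eqref{eq:A1}, $I(W;G)\ge n(K\ell-c_0)$. Hence $I(U;W_B,G)\ge I(W;G)-I(W_B;G)\ge n(\ell-c\log\ell)$. Together with Lemma~\ref{lem:kakeya}, these bounds give $I(X;U,M)\le cn\log\ell$, as required.

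We may therefore use \eqref{eq:smooth2}:
\begin{align}
I(W_B;U,M|J_B)&\le I(Y_B;U,M|J_B)+I(W_B;U,M|L_B)\nonumber\\
&\le I(L_B;U,M|X)+n\,o(1)+I(W_B;U,M|L_B,X)\nonumber\\
&\le\kappa_1+n\,o(1).\label{eq:hidden}
\end{align}
The second line also uses $I(W_B;X|L_B)=0$, and the third is \eqref{eq:tilt}.

\emph{Step 3: exchanging $J_1$ for $U$.} We have
\begin{align*}
h(G|J_1,J_B)&\stackrel{(a)}{\le}n\delta+h(G|M,J_B)\\
&\stackrel{(b)}{\le}n\delta+I(W_B;G|M,J_B)+h(G|W)\\
&\le n\delta+I(W_B;U,M|J_B)+I(W_B;G|U,M,J_B)+h(G|W)\\
&\stackrel{(c)}{\le}n\delta+I(W_B;U,M|J_B)+h(G|U,J_B)+\kappa_2\\
&\stackrel{(d)}{\le}2n\delta+h(G|U,J_B)+n\,o(1),
\end{align*}
where
\begin{itemize}
\item[-] $(a)$ follows from $I(M;G|J_1,J_B)\le I(M;G,W_B,J_B|J_1)=n\delta$;
\item[-] $(b)$ follows from $h(G|M,J_B,W_B)\le h(G|M,W_B)=h(G|U,W_B)$;
\item[-] $(c)$ follows from $h(G|W,M,J_B)\ge h(G|W,M,J_1,J_B)=h(G|W)-\kappa_2$;
\item[-] $(d)$ follows from \eqref{eq:hidden} and \eqref{eq:kappa}.
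\end{itemize}
Since $h(G|S,V,H)\ge h(G|S,V,H,U)=h(G|S_B,J_B,U)$, we obtain
$$I(S;G|V,H)\le2n\delta+I(S_B;G|J_B,U)+n\,o(1).$$
Lemma~\ref{lem:gauss} gives
$$I(S;V|H)\le n\big(\oC-\log(1+Q)-(K-1)\log(1+\ell)+o(1)\big).$$
The sum of the two left sides is at least $I(X;G|H)$. Step 1 and \eqref{eq:bob} now yield \eqref{eq:second}.

\subsection{Combining the two bounds}

With $w=e^{x/2}>1$,
\begin{equation}\label{eq:18}
\frac{\min\{1,4(e^x-1)\}\,(1-e^{-x})}{(1-e^{-x/2})^2}=\min\Big\{\frac{w+1}{w-1},\,4(w+1)^2\Big\}\le(2+\sqrt5)^2<18.
\end{equation}
Indeed, the first function in the minimum decreases, the second increases, and they meet at $w=\sqrt5/2$. Also, maximizing over $z>0$ shows that
\begin{equation}\label{eq:tangent}
\log(1-e^{-z})-\lambda z\le-\psi(\lambda).
\end{equation}
Applying \eqref{eq:tangent} to \eqref{eq:first} gives
$$I(X;G|H)/n\le\oC+\lambda(x+y)-(K-1)\psi(\lambda)+o(1).$$
Taking the smaller of \eqref{eq:first} and \eqref{eq:second}, and applying \eqref{eq:18} and then \eqref{eq:tangent}, gives
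$$I(X;G|H)/n\le\oC+\lambda(x+y)-K\psi(\lambda)+\log18+o(1).$$
Since $x+y\le\varepsilon+o(1)$, Theorem~\ref{thm:layer} follows.\hfill\IEEEQED

\section{Concluding Remarks}

In a layered Rayleigh network with at least two relays per layer, exact local channel knowledge and global knowledge of fixed accuracy leave the high-SNR cost of depth at $K\log D$, up to an absolute constant. The trade-off that led to coarse quantization in \cite{KOE15} thus constrains every relaying strategy in this model. The quantization levels $D-i$ of the achievable scheme serve as the multipliers in the converse.

Two questions remain open. We have not shown that any positive constant is needed in \eqref{eq:main}, so the limiting gap may be exactly $K\log D$. Also, our upper bound is asymptotic in $P$ for fixed $K$, $D$ and $\rho$. It does not describe the regimes in which the depth grows, or the estimation error decays, as a power of $P$.

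\appendices

\section{Proof of Lemma~\ref{lem:kakeya}}\label{app:kakeya}

Let $[X]$ denote $X$ with each entry rounded to a nearest Gaussian integer, and let $\mathsf H$ denote discrete entropy. The entries of $Y-H[X]$ have bounded second moments, so $I(X;Y|H,[X])\le cn$. By \eqref{eq:A1},
\begin{equation}\label{eq:entropy}
\mathsf H([X])\ge n(K\ell-c).
\end{equation}
Next,
$$I(X;G|H)\le\sum_kI(X;W_k|H_k)\le\sum_k\big(I(L_k;W_k)-I(H_k;W_k)\big).$$
So \eqref{eq:A1} and \eqref{eq:A2} give $I(H_k;W_k)\le cn\log\ell$. The power constraint gives
$$I(X;L_k)\le\sum_t\EE\log\big(1+\|H_k[t]\|^2\,\EE[\|X[t]\|^2\,|\,T]\big)\le n(\ell+c).$$

Let $L_k'=(Y_k',H_k')$ be a conditionally independent copy of $L_k$ given $(X,W_k)$. Since $I(X;L_k|W_k)=I(X;L_k)-I(X;W_k)$,
\begin{align*}
I(X;L_k,L_k')&\le I(X;W_k)+2I(X;L_k|W_k)-I(L_k;L_k'|W_k)\\
&=2I(X;L_k)-I(X;W_k)-I(L_k;L_k'|W_k).
\end{align*}
Also $I(H_k;H_k')\le I(H_k;W_k)+I(L_k;L_k'|W_k)$. Adding the two inequalities, we get
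\begin{equation}\label{eq:two}
I(X;W_k)\le2n\ell+cn\log\ell-I(X;L_k,L_k')-I(H_k;H_k').
\end{equation}
We show that the last two terms supply two degrees of freedom. Either the two rows point in different directions and give two equations for $X$, or they are nearly parallel and hence strongly dependent.

Write $g=H_k[t]$ and $g'=H_k'[t]$, and let $\Delta_t=\det(I+Pg^\dagger g+Pg'^\dagger g')$. Let $\tilde X$ be $[X]$ plus an independent vector uniform on the unit cube, so that $h(\tilde X)=\mathsf H([X])$. Compare the conditional law of $\tilde X[t]$ given $(L_k,L_k')$ with the density on $\mathbb C^K$ proportional to
$$\exp\big(-\|z\|^2/P-|Y_k[t]-gz|^2-|Y_k'[t]-g'z|^2\big).$$
The integral of this function is at most $(\pi P)^K/\Delta_t$. At $z=\tilde X[t]$, the three terms in the exponent have total expectation at most $cn$ over the block, because $(X,L_k)$ and $(X,L_k')$ both follow the channel law. Thus $h(\tilde X|L_k,L_k')\le n(K\ell+c)-\sum_t\EE\log\Delta_t$. With \eqref{eq:entropy}, this gives
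\begin{equation}\label{eq:angle1}
I(X;L_k,L_k')\ge\sum_t\EE\log\Delta_t-cn.
\end{equation}

Since $K\ge2$, there is a unit column vector $a$, depending on $g$, with $ga=0$. Expanding the determinant gives
$$\Delta_t\ge(1+P\|g\|^2)(1+P|g'a|^2).$$
A complex Gaussian $\zeta$ of variance $\rho$ and arbitrary mean has density at most $1/(\pi\rho)$, so $\EE(1+P|\zeta|^2)^{-1}\le c\ell/P$. Hence, under the product of the laws of $H_k$ and $H_k'$ given $T$, the mean of $\prod_t\Delta_t^{-1}$ is at most $(c\ell/P)^{2n}$. The Donsker--Varadhan inequality gives
\begin{equation}\label{eq:angle2}
I(H_k;H_k')\ge-\sum_t\EE\log\Delta_t+2n\ell-cn\log\ell.
\end{equation}
Substituting \eqref{eq:angle1} and \eqref{eq:angle2} into \eqref{eq:two} proves the first claim. The second follows because the $W_k$ are independent given $X$.\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

Let $r=|A|\le K-1$ and $\kappa=I(F,H_A;\Pi|X)$. Let $v\in\{1/\ell,1\}$ be the variance of the noise in $F$, and let $\phi_w$ be the $\CN(0,wI_r)$ density.

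\emph{Step 1: truncation.} Let $q$ be the distribution on Gaussian integer vectors of length $K$ with $q(z)\propto e^{-\|z\|^2/P}$. Then $q(z)\le cP^{-K}$ and $-\log q(z)\le K\ell+c+\|z\|^2/P$. Let $\mu(\cdot|T,\Pi)$ be the conditional distribution of $[X]$, and put
$$\iota=\log\frac{\mu([X]\,|\,T,\Pi)}{q^{\otimes n}([X])}.$$
By \eqref{eq:entropy} and the bound on $I(X;\Pi)$, we have $\EE\iota\le cn\log\ell$. The negative part of $\iota$ has mean at most $\EE e^{-\iota}\le1$. So the indicator $\chi$ of the event $\{\iota\le n\sqrt\ell\}$ satisfies
\begin{equation}\label{eq:chi}
\PP(\chi=0)\le c\log\ell/\sqrt\ell.
\end{equation}
Put $\Pi'=(T,\Pi,\chi)$.

\emph{Step 2: reduction to a density ratio.} Let $\PP$ be the true law of $(X,\Pi',H_A,F)$. Let $\PP^\circ$ be the law obtained by keeping $(X,\Pi')$ and drawing $(H_A,F)$ afresh from the channel given $(T,X)$. As $\chi$ is a function of $(T,X,\Pi)$, the relative entropy of $\PP$ with respect to $\PP^\circ$ is $\kappa$.

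Let $p$ be the density of $F$ given $(H_A,\Pi')$ under $\PP^\circ$. It is the average of $\prod_t\phi_v(f[t]-H_A[t]X[t])$ over the law of $X$ given $\Pi'$. Let $\Phi_t$ denote convolution with $\phi_{\ell^2}$ in the $t$th time coordinate, and let $\Phi=\prod_t\Phi_t$. With expectations under the true law,
\begin{align*}
h(F|H_A,\Pi')&\ge-\EE\log p(F)-\kappa,\\
h(F+N|H_A,\Pi')&\le-\EE\log\Phi p(F+N)\le-\EE\log\Phi p(F)+rn/\ell.
\end{align*}
The first line is data processing for relative entropy. The last step is Jensen's inequality for the convex function $f\mapsto\log\Phi p(f)+\|f\|^2/\ell^2$. Conditioning on $\chi$ changes an entropy by at most $\log2$, and $n\ge\ell$. So it is enough to prove
\begin{equation}\label{eq:goal}
\EE\log\frac{p(F)}{\Phi p(F)}\le n\,o(1).
\end{equation}

\emph{Step 3: expansion over sets of times.} Write $p=\sum_{\mathcal J\subseteq\{1,\dots,n\}}p_{\mathcal J}$, where
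$$p_{\mathcal J}=\prod_{t\in\mathcal J}(\mathrm{Id}-\Phi_t)\prod_{t\notin\mathcal J}\Phi_t\;p.$$
With $\Lambda=(1+\ell^3)^r$, both $\phi_v$ and $|\phi_v-\phi_{v+\ell^2}|$ are at most $\Lambda\phi_{v+\ell^2}$. Therefore, pointwise,
\begin{equation}\label{eq:crude}
p\le\Lambda^n\Phi p,\qquad|p_{\mathcal J}|\le\Lambda^{|\mathcal J|}\Phi p.
\end{equation}
Let $\theta=6/\sqrt\ell$ and $\eta=h_2(\theta)+\theta\log\Lambda=o(1)$, where $h_2$ is the binary entropy function. Summing over the sets of size at most $\theta n$, we get
\begin{equation}\label{eq:split}
p\le e^{n\eta}\Phi p+p^*,\qquad p^*=\sum_{|\mathcal J|>\theta n}|p_{\mathcal J}|.
\end{equation}

\emph{Step 4: a second-moment bound.} Fix a value of $\Pi'$ with $\chi=1$, and let $\nu=\PP(\chi=1|T,\Pi)$. Expand $\|p_{\mathcal J}\|_2^2$ using two independent samples $X,X'$ from the law of $X$ given $\Pi'$. The integral over $f$ and the $\PP^\circ$-average over $H_A$ both factor over time. With $d=X[t]-X'[t]$, they are computed from
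$$\int\phi_w(f-a)\phi_{w'}(f-a')\,df=\phi_{w+w'}(a-a'),\qquad\EE^\circ\big[\phi_w(H_A[t]d)\,\big|\,T\big]=\phi_{w+\rho\|d\|^2}(\hat H_A[t]d),$$
where $d$ is held fixed in the second formula.

For $t\notin\mathcal J$, the factor is the last expression at $w=2v+2\ell^2$. It is at most $c(1+\|d\|^2)^{-r}$. For $t\in\mathcal J$, the factor is the second difference of that expression in $w$, starting at $w=2v$ with step $\ell^2$. Since $|\partial_w^2\phi_w(a)|\le cw^{-r-2}$ uniformly in $a$, its absolute value is at most
$$c\ell^4(2v+\rho\|d\|^2)^{-r-2}\le\ell^c(1+\|d\|^2)^{-r-1}.$$

Rounding $X$ and $X'$ changes $1+\|d\|^2$ by at most a constant factor. By the definition of $\chi$, the conditional distribution of $[X]$ is at most $\nu^{-1}e^{n\sqrt\ell}q^{\otimes n}$. For independent $z,z'\sim q$ and $1\le j\le K$,
$$\EE(1+\|z-z'\|^2)^{-j}\le P^{-j}+cP^{-K}\sum_{\|a\|^2\le P}(1+\|a\|^2)^{-j}\le c\ell P^{-j},$$
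where the sum is over Gaussian integer vectors. We use this with $j=r$ and $j=r+1$, which is possible because $r<K$. The result is
\begin{equation}\label{eq:L2}
\nu^2\,\EE^\circ\big[\|p_{\mathcal J}\|_2^2\,\big|\,\Pi'\big]\le e^{2n\sqrt\ell}\,\ell^{cn}\,P^{-rn-|\mathcal J|}.
\end{equation}

\emph{Step 5: change of measure.} Let $w_t=1+\|H_A[t]\|^2$. If $\sum_tw_t\le n\ell$, let $\Omega$ be the ellipsoid $\{f:\sum_t\|f[t]\|^2/w_t\le nP\ell\}$. Otherwise let $\Omega$ be empty. By the inequality of arithmetic and geometric means, its volume is at most $(\pi eP\ell^2)^{rn}$. By Cauchy--Schwarz, $\|F[t]\|^2/w_t\le\|X[t]\|^2+\|F[t]-H_A[t]X[t]\|^2$. So Markov's inequality gives $\PP(F\notin\Omega)\le c/\ell$.

Consider the event
$$\mathcal E=\{\chi=1,\ F\in\Omega,\ p(F)>2e^{n\eta}\Phi p(F)\}.$$
On $\mathcal E$ we have $p(F)\le2p^*(F)$ by \eqref{eq:split}. Cauchy--Schwarz on $\Omega$ and \eqref{eq:L2} give, for large $P$,
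$$\PP^\circ(\mathcal E)\le2\,\EE^\circ\Big[\chi\int_\Omega p^*\Big]\le2^{n+1}e^{n\sqrt\ell}\,\ell^{cn}P^{-\theta n/2}\le e^{-n\sqrt\ell},$$
because $P^{-\theta n/2}=e^{-3n\sqrt\ell}$. Data processing for relative entropy then gives
$$\PP(\mathcal E)\le\frac{\kappa+\log2}{n\sqrt\ell}\le\frac c{\sqrt\ell}.$$

Outside the three events $\{\chi=0\}$, $\{F\notin\Omega\}$ and $\mathcal E$, the logarithm in \eqref{eq:goal} is at most $n\eta+\log2$. On their union it is at most $n\log\Lambda\le cn\log\ell$ by \eqref{eq:crude}. By \eqref{eq:chi} and the bounds above, this union has probability at most $c\log\ell/\sqrt\ell$. The left side of \eqref{eq:goal} is therefore at most $cn(\log\ell)^2/\sqrt\ell$, which proves the lemma.\hfill\IEEEQED

\end{document}
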